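# On DeepSeekMoE with Linear Experts: Sharp Rates under Softmax and Normalized Sigmoid Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in over-specified Gaussian DeepSeekMoE models with linear experts. For a softmax-routed expert fitted by $m$ components, the available bounds are of order $n^{-1/(2m)}$ for its slope and $n^{-1/(4m)}$ for its gating slope, up to logarithms. The inequality behind them is known to fail once every routed expert is duplicated. We prove an inequality that holds for every amount of over-specification. It improves both rates to $n^{-1/4}$, for all $m$, whenever some routed expert is fitted by a single component. For normalized sigmoid gating with generic true slopes, we show that all routed experts are fitted equally often, and we determine every exponent. Our rates contain no logarithms. All exponents are optimal, except possibly one softmax slope exponent, which we determine within a factor $1+1/(m+1)$. We also prove matching lower bounds for the maximum likelihood estimator itself at a fixed true parameter.

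## 1 Introduction

A mixture of experts (MoE) combines several predictors through input-dependent weights [3]. DeepSeekMoE [4] adds *shared* experts, which are always active, to the usual *routed* ones. DeepSeek-V3 [5] also replaces the softmax gate by a normalized sigmoid.

Nguyen, Doan, Pham, Bui, Ho and Rinaldo [1] analyzed both choices through the rates at which experts can be estimated. Their case for shared experts rests on their Theorem 2, which concerns linear experts. It gives shared slopes the rate $n^{-1/4}$, routed slopes the rate $n^{-1/r_2(m)}$ and gating slopes the rate $n^{-1/(2r_2(m))}$, up to logarithms. Here $m$ fitted experts approach one true expert, and $r_2(m)$ is the order of a polynomial system.

Zhang and Zhang [2] have since proved that $r_2(m)=2m$. They also gave a counterexample to the inequality in that theorem: duplicating all routed experts, with a common shift in the gating slopes of the copies, leaves the density unchanged. It remains to find which rates actually hold.

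**Contributions.** Let $k_2^*$ be the true number of routed experts and $k_2$ the number allowed in the fit. Let $\ell$ be the smallest number of fitted experts approaching a true routed expert.

*(1) Softmax gating.* Theorem 1 holds for all $k_2$. If $\ell=1$, which is automatic when $k_2<2k_2^*$, routed slopes and gating slopes converge at rate $n^{-1/4}$. In general, the exponent of a routed slope is at most $\min(m,2\ell)$.

*(2) Normalized sigmoid gating.* Theorem 2 shows that every routed expert is fitted exactly $\ell$ times. Routed parameters converge at rate $n^{-1/2}$ if $k_2<2k_2^*$, and slopes converge at least at rate $n^{-1/4}$ for every $k_2$.

*(3) Optimality.* Theorems 3 and 4 give lower bounds. For these we show that $m$ Gaussians with any *prescribed* weights can match $2m-1$ moments of a single Gaussian without coinciding with it.

**Table 1.** Exponents $p$, corresponding to rates $n^{-1/(2p)}$, for an expert fitted $m\ge2$ times. All rows after the first give optimal exponents.

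| Expert | Gating slope | Expert slope | Intercept | Variance |
|---|---|---|---|---|
| Softmax, as stated in [1], with [2] | $2m$ | $m$ | $2m$ | $m$ |
| Softmax, $\ell=1$ | $2$ | $2$ | $2m$ | $m$ |
| Softmax, $1<\ell<m$ | unidentifiable | in $\big[\frac{2m\ell}{m+\ell},\frac{2m\ell}{m+\ell-1}\big]$ | $2m$ | $m$ |
| Softmax, $\ell=m$ | unidentifiable | $m$ | $2m$ | $m$ |
| Sigmoid (always $\ell=m$) | $2$ | $2$ | $2m$ | $m$ |
| Shared | none | $2$ | $2m$ | $m$ |

**Notation.** We write $\pi(\cdot|\mu,\nu)$ for the Gaussian density with mean $\mu$ and variance $\nu$, $V$ for total variation distance, and $\sigma(z)=1/(1+e^{-z})$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the true model, the fitted class and the input distribution. They do not depend on the fitted parameter or on $n$.

## 2 Related Work

Polynomial systems entered the study of over-specified Gaussian mixtures in [6], and Voronoi losses come from [9]. The slope exponent $2$ was obtained for input-free gates in [7]. The softmax exponents used in [1] originate in [8]. The loss of [10] already contains a quadratic term in the gating slopes. However, it retains the earlier exponent for expert slopes, and it dominates the loss of [8], to which the counterexample of [2] applies. Sigmoid gates without normalization are studied in [18].

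For ordinary Gaussian mixtures, [11] shows that the smallest cluster governs estimation of a common covariance. The role of $\ell$ here is analogous, with the gate's denominator providing the coupling.

We borrow several tools. The main one is the rigidity theorem of [2], stated as Lemma 1. Heat-equation expansions are used in [6, 11], and squared test polynomials and Gauss–Hermite alternatives in [12]. We also use Leja's ordering of points [14], Sussmann's independence lemma [15] and the basic likelihood inequality of [16]. For location mixtures, logarithms can be removed through the local entropy bounds of [17].

## 3 On Shared Expert Strategy

**Problem setting.** A parameter $G$ consists of nonempty lists $I_1$ of shared experts and $I_2$ of routed experts, with repetitions allowed. Expert $i$ has a triple $\theta_i=(\eta_{1i},\eta_{0i},\nu_i)\in\mathbb R^d\times\mathbb R\times\mathbb R_+$. Shared experts have weights $\omega_i$ summing to one. Routed experts have scores $z_i(x)=\beta_{1i}^\top x+\beta_{0i}$. The conditional density is
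$$
f_G(y|x)=\sum_{i\in I_1\cup I_2}W_i(x)\,\pi(y|\eta_{1i}^\top x+\eta_{0i},\nu_i),\qquad
W_i=\begin{cases}\omega_i/2,&i\in I_1,\\ \psi(z_i)/(2Z),&i\in I_2,\end{cases}
$$
where $Z=\sum_{i\in I_2}\psi(z_i)$. In this section $\psi=\exp$.

The true parameter $G^*$ has index sets $J_1,J_2$ of sizes $k_1^*,k_2^*$, and stars mark its components. We observe $n$ i.i.d. pairs $(X,Y)$ from this model, and we put
$$
\varepsilon(G)=\mathbb E_X\,V\big(f_G(\cdot|X),f_{G^*}(\cdot|X)\big).
$$

**Maximum likelihood estimation (MLE).** Fix $L$. Let $\mathcal G$ consist of the parameters with $|I_1|\le k_1$, $|I_2|\le k_2$, all coordinates in $[-L,L]$, and $\omega_i,\nu_i\ge1/L$. This is an explicit version of the compact class with positive weights used in [1]. Let $\widehat G_n$ be a measurable maximizer of the likelihood over $\mathcal G$.

**Universal assumptions.**

*(A.1) $G^*\in\mathcal G$, and $X$ has a Lebesgue density with compact support $\mathcal X$.*

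*(A.2) The true gating slopes $\beta^*_{1j}$ are not all equal.*

*(A.3) The triples $\theta_j^*$, $j\in J_1\cup J_2$, are distinct.*

**Proposition 1.** *We have $\varepsilon(\widehat G_n)=O_P(n^{-1/2})$. The same holds for $\psi=\sigma$ under assumption (A.4) of Section 4.*

The proof is in Appendix C.1.

**Technical challenges.** The density determines the gating numerators only up to a common positive function of $x$. The main step is to use the fact that, in the smallest cell, this function is a sum of only $\ell$ exponentials. The fitted gating slopes may be far apart or may cluster at several scales, so the estimates must be uniform over all their configurations.

**Voronoi loss.** Assign each fitted expert to the true expert of the same type whose triple is nearest, breaking ties arbitrarily. Gating parameters play no part in this assignment. Let $\mathcal V_j$ be the resulting cells, $m_j=|\mathcal V_j|$, and $\ell=\min_{j\in J_2}m_j$. For $i\in\mathcal V_j$, write
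$$
(a_i,b_i,v_i)=\theta_i-\theta_j^*,\qquad \Delta\beta_{1i}=\beta_{1i}-\beta_{1j}^*,\qquad \Delta\beta_{0i}=\beta_{0i}-\beta_{0j}^*.
$$
Define
$$
\mathcal L_j(p)=\sup_{\mathcal X}\Big|\sum_{i\in\mathcal V_j}W_i-W_j^*\Big|+\sum_{i\in\mathcal V_j}\big(\|a_i\|^{p}+|b_i|^{2m_j}+|v_i|^{m_j}\big),
$$
where all three exponents are replaced by $1$ if $m_j=1$. Set
$$
p(m,\ell)=\frac{2m\ell}{m+\ell-1}\quad\text{for }m>\ell,\qquad p(\ell,\ell)=\ell .
$$
Then $p(m,\ell)\le\min(m,2\ell)$, and $p(m,1)=2$ for $m\ge2$.

If $\ell=1$, choose a routed cell $\mathcal V_{j_0}=\{i_0\}$ and add one affine function to all fitted scores so that $z_{i_0}=z_{j_0}^*$. This does not change $f_G$. The loss is
$$
\mathcal D_{\rm sm}(G)=\sum_{j\in J_1}\mathcal L_j(2)+\sum_{j\in J_2}\mathcal L_j\big(p(m_j,\ell)\big)+\mathbf 1_{\{\ell=1\}}\sum_{j\in J_2}\Big(\Big|\sum_{i\in\mathcal V_j}e^{\beta_{0i}}-e^{\beta_{0j}^*}\Big|+\sum_{i\in\mathcal V_j}\|\Delta\beta_{1i}\|^{\min(m_j,2)}\Big).
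$$
The indicator is necessary, by the counterexample of [2].

**Theorem 1.** *Let $\psi=\exp$. There is $\varepsilon_0>0$ such that every $G\in\mathcal G$ with $\varepsilon(G)\le\varepsilon_0$ has nonempty cells and satisfies $\mathcal D_{\rm sm}(G)\lesssim\varepsilon(G)$. Consequently,*
$$
\mathcal D_{\rm sm}(\widehat G_n)=O_P(n^{-1/2}).
$$

The proof is in Appendices B.1 and B.2.

*(i) Shared experts.* The exponents agree with those of [1, 2], and the logarithmic factor disappears.

*(ii) Routed experts.* If $k_2<2k_2^*$, then $\ell=1$, so expert slopes and gating slopes converge at rate $n^{-1/4}$. For example, take $k_2^*=40$ and $k_2=64$. The earlier worst-case rates $n^{-1/50}$ and $n^{-1/100}$ both become $n^{-1/4}$.

*(iii) Sample complexity of shared and routed experts.* If $k_2\le2k_2^*$, every possible $p(m_j,\ell)$ is at most $2$. Shared and routed cells of equal size then have identical expert exponents, so the advantage of shared experts inferred in [1] is absent. If $k_2>2k_2^*$, the routed cell sizes $(3,2,\dots,2)$ become possible, and Theorem 3 forces a slope exponent of at least $12/5$.

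## 4 On Normalized Sigmoid Gating

**Problem setting.** We keep the setting of Section 3 and take $\psi=\sigma$. This gate is not translation invariant, so we do not translate the scores or, as [1] does, fix one of them at zero. We add one assumption.

*(A.4) The true gating slopes are nonzero and are not all rational multiples of one vector.*

For $k_2^*\ge2$, this excludes only a Lebesgue null set, in every dimension.

**Voronoi loss.** Define
$$
\mathcal D_{\rm sg}(G)=\sum_{j\in J_1\cup J_2}\mathcal L_j(2)+\sum_{i\in I_2}\big(\|\Delta\beta_{1i}\|+|\Delta\beta_{0i}|\big)^{\min(\ell,2)}.
$$

**Theorem 2.** *Let $\psi=\sigma$ and assume (A.4). There is $\varepsilon_0>0$ such that every $G\in\mathcal G$ with $\varepsilon(G)\le\varepsilon_0$ has nonempty cells, has $m_j=\ell$ for all $j\in J_2$, and satisfies $\mathcal D_{\rm sg}(G)\lesssim\varepsilon(G)$. Consequently,*
$$
\mathcal D_{\rm sg}(\widehat G_n)=O_P(n^{-1/2}).
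$$

The proof is in Appendices B.1 and B.3.

*(i) Routed experts.* If $k_2<2k_2^*$, the MLE uses exactly $k_2^*$ routed experts with probability tending to one. It estimates them at rate $n^{-1/2}$. In [1], this rate is stated for all $k_2$ in the dense regime, relative to a Kullback–Leibler projection. Theorem 4 shows that, relative to the truth, it fails once $k_2\ge2k_2^*$.

*(ii) Sample efficiency of the gate.* The largest possible routed cell has size $\lfloor k_2/k_2^*\rfloor$, compared with $k_2-k_2^*+1$ under softmax. The gating parameters also remain identifiable for every $k_2$.

## 5 On Optimality of the Rates

In this section either gate is allowed, with (A.4) assumed for the sigmoid. We take $L$ large enough in terms of $G^*,k_1,k_2$.

**Theorem 3.** *Fix positive cell sizes compatible with $k_1,k_2$, equal on $J_2$ if $\psi=\sigma$. Fix a cell with $m_j\ge2$ and one of the blocks $a,b,v,\Delta\beta_1$ appearing in its loss. Let $p$ be the exponent of that block, with one exception: for a softmax-routed slope with $1<\ell<m_j$, let $p=2m_j\ell/(m_j+\ell)$.*

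*For small $t>0$ there is $G_t\in\mathcal G$ with these cell sizes such that $\varepsilon(G_t)\lesssim t$ and the largest error of that block in $\mathcal V_j$ is $\asymp t^{1/p}$. For $t=c/\sqrt n$ with $c$ small, the two error probabilities of any test between $G^*$ and $G_t$ sum to at least $1/2$.*

A two-point bound leaves open the possibility that the MLE is faster at $G^*$ itself. The next result rules this out. Let $\bar m_j$ be the largest possible size of cell $j$. It equals $k_1-k_1^*+1$ for shared experts, $k_2-k_2^*+1$ for softmax-routed experts, and $\lfloor k_2/k_2^*\rfloor$ for sigmoid-routed experts.

**Theorem 4.** *Suppose $\bar m_j\ge2$. There is $c>0$ such that, for data from $G^*$ and all large $n$, the MLE satisfies each of*
$$
\max_{i\in\mathcal V_j}|b_i|\ge c\,n^{-1/(4\bar m_j)},\qquad \max_{i\in\mathcal V_j}|v_i|\ge c\,n^{-1/(2\bar m_j)},\qquad \max_{i\in\mathcal V_j}\|a_i\|\ge c\,n^{-1/4}
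$$
*with probability at least $c$. For the last inequality, assume $k_2<2k_2^*$ if $j$ is softmax-routed.*

These bounds match Theorems 1 and 2. The proofs are in Appendices B.4 and B.5.

## 6 Discussion

For linear experts, both gates change behavior at twice the true number of routed experts. Below this threshold, softmax-routed experts have the same exponents as shared experts, and sigmoid-routed experts are estimated at the parametric rate.

We have not determined the softmax slope exponent exactly when $1<\ell<m$. Our two bounds differ by the factor $1+1/(m+\ell-1)$. Our constants depend on the true parameter. We also do not treat vanishing shared weights, nonlinear experts, top-$K$ routing, or sigmoid gates that violate (A.4).

## Appendix A. Systems of Polynomial Equations

Define $H_q$ by $\exp(bt+vt^2/2)=\sum_{q\ge0}H_q(b,v)t^q/q!$. Thus $H_1=b$, $H_2=b^2+v$ and $H_4=b^4+6b^2v+3v^2$. Moreover,
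$$
H_q(sb,s^2v)=s^qH_q(b,v),\quad H_{q+1}=bH_q+qvH_{q-1},\quad \partial_bH_q=qH_{q-1},\quad \partial_vH_q=\tbinom q2H_{q-2}.
$$
For $w\in(0,\infty)^m$, define $\Psi_w:\mathbb R^{2m}\to\mathbb R^{2m}$ by
$$
\Psi_w(b,v)=\Big(\sum_{i=1}^m w_iH_q(b_i,v_i)\Big)_{q=1}^{2m}.
$$

**Lemma 1** ([2, Theorem 2.2]; the case $m=1$ is immediate). *The only zero of $\Psi_w$ is the origin.*

We recall their argument. At a zero, and for large $c$, the function $\sum_iw_i[\pi(\cdot|b_i,c+v_i)-\pi(\cdot|0,c)]$ is orthogonal to all polynomials of degree at most $2m$. A combination of $m+1$ Gaussians changes sign at most $2m$ times [2, 13]. The function therefore vanishes, which forces $b=v=0$.

By homogeneity and compactness, Lemma 1 gives
$$
\max_i\big(|b_i|^{2m}+|v_i|^m\big)\lesssim\|\Psi_w(b,v)\|\tag{1}
$$
for $|b_i|,|v_i|\le1$, uniformly over $w$ in a compact subset of $(0,\infty)^m$.

The Gauss–Hermite solutions in [2] require particular weights, whereas the sigmoid gate forces nearly equal weights within a cell. The next lemma removes this obstacle.

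**Lemma 2.** *For every $w\in(0,\infty)^m$, the map $\Psi_w$ is onto.*

*Proof.* By Lemma 1, the Brouwer degree of $\Psi_w$ at the origin is defined and does not depend on $w$. Call it $D_m$. If $D_m\ne0$, the image contains a neighborhood of the origin, and homogeneity gives surjectivity.

Consider the planar map $T_m=(H_{2m-1},H_{2m})$. By the recurrence, it vanishes only at the origin. It is therefore proper, by homogeneity. The value $(0,1)$ has a preimage with $b=0$ and $v>0$. At every preimage, the recurrence gives $H_{2m-2}\ne0$, and the Jacobian equals $m(2m-1)^2H_{2m-2}^2>0$. Hence $\deg T_m\ge1$. In particular, $D_1\ge1$.

For $m\ge2$, put $S_q=\sum_{i<m}H_q(b_i,v_i)$. For $\lambda\in[0,1]$, let $\Phi_\lambda$ have components
$$
\begin{cases}S_q+\lambda^{2m-3/2-q}H_q(b_m,v_m),&q\le2m-2,\\ \lambda^{q-2m+3/2}S_q+H_q(b_m,v_m),&q=2m-1,\,2m.\end{cases}
$$
For $\lambda>0$, apply Lemma 1 with last weight $\lambda^{2m-3/2}$ and last atom $(b_m/\lambda,v_m/\lambda^2)$. It shows that $\Phi_\lambda$ vanishes only at the origin. So does $\Phi_0$, which is the product of $T_m$ and the equal-weight map for $m-1$ atoms. Since $\Phi_1$ is the equal-weight map for $m$ atoms, homotopy invariance gives $D_m=D_{m-1}\deg T_m\ge1$. ∎

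## Appendix B. Proof of Main Results

Appendices B.1–B.3 are deterministic. They use Proposition 2 and Lemma 3 of Appendix C, whose proofs are independent of them. The statements about the MLE in Theorems 1 and 2 then follow from Proposition 1.

### B.1 Density decomposition

Write $\varepsilon=\varepsilon(G)$, $Q=2(k_1+k_2)$ and $\rho=\max_i\max(\|a_i\|,|b_i|,|v_i|^{1/2})$. The class $\mathcal G$ is a finite union of compact sets on which $\varepsilon$ is continuous. By Proposition 2, all cells are therefore nonempty for small $\varepsilon$, and $\rho\to0$ as $\varepsilon\to0$.

Let $\mathcal B\supset\mathcal X$ be a closed cube centered at the origin. All the weights $W_i$ are bounded below on $\mathcal B$. Outside finitely many hyperplanes, the true conditional Gaussians are distinct. Choose a compact set $U\subset\mathcal X$ that avoids these hyperplanes and has $P_X(U)>0$. Then $\|g\|_U=\int_U|g|\,dP_X$ is a norm on real-analytic functions on $\mathbb R^d$.

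**Stage 1: Expansion.** Put
$$
M_{jq}(x)=\sum_{i\in\mathcal V_j}W_i(x)H_q(a_i^\top x+b_i,v_i)-\mathbf 1_{\{q=0\}}W_j^*(x).
$$
Let $\pi_j^{(q)}$ be the $q$th derivative in the mean of the $j$th true Gaussian. Since $\partial_\nu\pi=\frac12\partial_\mu^2\pi$, the $q$th derivative of $t\mapsto\pi(y|\mu+tb,\nu+t^2v)$ at zero is $H_q(b,v)\partial_\mu^q\pi$.

For $\rho>0$, apply Taylor's theorem on $[0,\rho]$ with $b=(a_i^\top x+b_i)/\rho$ and $v=v_i/\rho^2$. This gives
$$
f_G-f_{G^*}=\sum_j\sum_{q=0}^Q\frac{M_{jq}}{q!}\pi_j^{(q)}+\mathrm{Rem},\qquad |\partial^\alpha\mathrm{Rem}|\lesssim\rho^{Q+1}e^{\lambda y^2}f_{G^*}.\tag{2}
$$
The bound holds on $\mathcal B\times\mathbb R$ for derivatives in $(x,y)$ of order $|\alpha|\le d+1$, for any fixed $\lambda>0$ and all sufficiently small $\rho$. Indeed, each derivative in the remainder is bounded by a polynomial in $|y|$ times a Gaussian whose parameters are within $O(\rho)$ of the true ones. For $\rho=0$, (2) is trivial. We fix $\lambda=1/(32(d+1)L)$.

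**Stage 2: Separating the cells.** For each $x\in U$, the functions $\pi_j^{(q)}(\cdot|x)$ are linearly independent. To see this, note that their Laplace transforms are monomials times exponentials of distinct quadratics with no constant term, which have different growth rates. Compactness of $U$ and (2) give
$$
\sum_{j,q}\|M_{jq}\|_U\lesssim\varepsilon+\rho^{Q+1}.\tag{3}
$$
Apply (1) at each $x\in U$ and integrate. We obtain
$$
\|a_i\|^{2m_j}+|b_i|^{2m_j}+|v_i|^{m_j}\lesssim\varepsilon+\rho^{Q+1}\qquad(i\in\mathcal V_j).
$$
Since $2m_j\le Q$, this implies $\rho^Q\lesssim\varepsilon+\rho^{Q+1}$. For small $\rho$ the last term can be absorbed, so
$$
\rho^Q\lesssim\varepsilon,\qquad \|M_{jq}\|_U\lesssim\varepsilon,\qquad \|a_i\|^{2m_j}+|b_i|^{2m_j}+|v_i|^{m_j}\lesssim\varepsilon.\tag{4}
$$

If $m_j=1$, then $M_{j1}=W_i\,(a_i^\top x+b_i)$, so also $\|a_i\|+|b_i|\lesssim\varepsilon$.

If $j\in J_1$, each $M_{jq}$ is a polynomial, and its coefficients are $O(\varepsilon)$. The quadratic part of $M_{j2}$ is $\frac12\sum_i\omega_i(a_i^\top x)^2$. Hence $\mathcal L_j(2)\lesssim\varepsilon$ for every shared cell.

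**Stage 3: Removing the denominator.** For $j\in J_2$, put
$$
N_{jq}(x)=\sum_{i\in\mathcal V_j}\frac{\psi(z_i(x))}{\psi(z_j^*(x))}H_q(a_i^\top x+b_i,v_i),\qquad u=\frac Z{Z^*}=\sum_{j\in J_2}2W_j^*N_{j0}.
$$
Then
$$
M_{jq}=\frac{W_j^*}{u}N_{jq}\quad(q\ge1),\qquad M_{j0}=\frac{W_j^*}{u}(N_{j0}-u)=\frac{W_j^*}{u}\sum_{j'\in J_2}2W_{j'}^*(N_{j0}-N_{j'0}).\tag{5}
$$
Let $\mathcal N$ consist of the functions $N_{jq}$ with $1\le q\le Q$ and the differences $N_{j0}-N_{j'0}$. By (4) and (5), $\|g\|_U\lesssim\varepsilon$ for every $g\in\mathcal N$.

For each gate, we will strengthen this to
$$
\|g\|_{C^r(\mathcal B)}\lesssim\varepsilon\qquad\text{for }g\in\mathcal N\text{ and each fixed }r.\tag{6}
$$
By (5), this gives $\|M_{jq}\|_{C^r(\mathcal B)}\lesssim\varepsilon$, which controls the first term of $\mathcal L_j$. Together with (2) and (4), it also gives
$$
|\partial^\alpha(f_G-f_{G^*})|\lesssim\varepsilon\, e^{\lambda y^2}f_{G^*}\qquad\text{on }\mathcal B\times\mathbb R,\quad|\alpha|\le d+1.\tag{7}
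$$
It remains to prove (6) and to bound the routed slopes and the gating parameters.

### B.2 Proof of Theorem 1

**Stage 1: Polynomial tests.** For softmax, the members of $\mathcal N$ are exponential polynomials, so Lemma 3 gives (6).

Fix a coordinate axis. In this subsection, $a_i$ and $\gamma_i$ denote the corresponding coordinates of the slope error and of $\Delta\beta_{1i}$. The weights $w_i=e^{\Delta\beta_{0i}}$ are bounded above and below.

For a polynomial $R$, the value of $R(\partial_x)(x^ke^{\gamma x})$ at zero is $R^{(k)}(\gamma)$. Thus, if $R$ has degree at most $2k_2$ and bounded coefficients, (6) gives
$$
\sum_{i\in\mathcal V_j}w_iR(\gamma_i)-\sum_{i\in\mathcal V_{j'}}w_iR(\gamma_i)=O(\varepsilon),\tag{8}
$$
$$
\sum_{i\in\mathcal V_j}w_i\big[a_iR'+b_iR\big](\gamma_i)=O(\varepsilon),\tag{9}
$$
$$
\sum_{i\in\mathcal V_j}w_i\big[a_i^2R''+2a_ib_iR'+(b_i^2+v_i)R\big](\gamma_i)=O(\varepsilon).\tag{10}
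$$
If $\ell=1$, the reference expert has $w_{i_0}=1$ and $\gamma_{i_0}=0$. Taking $j'=j_0$ and $R=1,z,z^2$ in (8) bounds all the gating terms of $\mathcal D_{\rm sm}$.

**Stage 2: Choosing the polynomials.** Assume $\varepsilon>0$, since otherwise all slope errors vanish. Fix a routed cell of size $m\ge2$, and put
$$
s=\varepsilon^{1/(2m)},\qquad\zeta=\sqrt\varepsilon/s=s^{m-1},\qquad\delta_i=|a_i|/s,\qquad\delta=\max_i\delta_i.
$$
By (4), $|b_i|\lesssim s$, $|v_i|\lesssim s^2$ and $\delta\lesssim1$.

Label the cell $1,\dots,m$ in Leja order. This means that, with
$$
P_k(z)=\prod_{g\le k}(z-\gamma_g),\qquad h_k=\max_{i\le m}|P_k(\gamma_i)|,
$$
the next label is always chosen so that $|P_k(\gamma_{k+1})|=h_k$.

Call $P_k$ *$c$-separated* if, for every $i$, it has at most one root, counted with multiplicity, in $\{z:|z-\gamma_i|<c\delta_i\}$. The polynomial $P_1$ is $1$-separated.

*Claim. If $P_k$ is $c$-separated, then $\delta^k\lesssim h_k+\zeta$. If in addition $h_k\ge\zeta$, then $P_{k+1}$ is $c'$-separated. The constants, including $c'>0$, may depend on $c$ but not on $G$.*

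Write $P=P_k$ and fix $i$ with $\delta_i>0$. Factor $P=(z-r)T$, where $r$ is a root nearest to $\gamma_i$. All roots of $T$ are at distance at least $c\delta_i$ from $\gamma_i$. At $\gamma_i$ we therefore have $\delta_i|T'|+\delta_i^2|T''|\lesssim|T|$. The identities $P'=T+(z-r)T'$ and $P''=2T'+(z-r)T''$ then give, at $\gamma_i$,
$$
\delta_i|T|\lesssim\delta_i|P'|+h_k,\qquad\delta_i^2|P''|\lesssim\delta_i|P'|+h_k.\tag{11}
$$
Take $R=P^2$ in (10) and divide by $s^2$. The $i$th bracket is at least
$$
2\delta_i^2P'(\gamma_i)^2-Ch_k\big(\delta_i|P'(\gamma_i)|+h_k\big)\ \ge\ \delta_i^2P'(\gamma_i)^2-C'h_k^2.
$$
This bound also holds when $\delta_i=0$. The weighted sum of the brackets is $O(\zeta^2)$, so $\delta_i|P'(\gamma_i)|\lesssim h_k+\zeta$ for every $i$. By (11),
$$
c^{k-1}\delta_i^k\le\delta_i|T(\gamma_i)|\lesssim h_k+\zeta.\tag{12}
$$
This proves the first assertion.

Now suppose $h_k\ge\zeta$, which implies $k<m$. Suppose that $P_{k+1}$ fails to be $c'$-separated at $i$, where $c'\le c$. Then both $r$ and $\gamma_{k+1}$ lie within $c'\delta_i$ of $\gamma_i$. Hence $|T(\gamma_{k+1})|\le2^{k-1}|T(\gamma_i)|$, and (12) gives
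$$
h_k=|P(\gamma_{k+1})|\le2^kc'\delta_i|T(\gamma_i)|\le Cc'h_k.
$$
This is impossible for small $c'$, which proves the claim.

**Stage 3: Conclusion.** Apply the claim for $k=1,\dots,\ell-1$, stopping if $h_k<\zeta$. Since $\delta\lesssim1$, one of the following holds:

- (I) $\delta^{\ell-1}\lesssim\zeta$;
- (II) $P_\ell$ is $c$-separated for a constant $c>0$.

*Case $m>\ell$.* Let $S$ be the monic polynomial of degree $\ell$ whose roots are the $\gamma$'s of a smallest routed cell. Taking $R=S^2$ in (8) gives $\max_{i\le m}|S(\gamma_i)|\lesssim\sqrt\varepsilon$.

Expand $S=\sum_{k\le\ell}c_kP_k$, where $c_\ell=1$. Evaluation at $\gamma_{k+1}$ gives
$$
|c_k|h_k\le C\sqrt\varepsilon+\sum_{g<k}|c_g|h_g\qquad(0\le k\le\ell).
$$
By induction, $h_\ell\lesssim\sqrt\varepsilon\le\zeta$. Thus $\delta^\ell\lesssim\zeta$ under (II), by the claim, and the same bound holds under (I). Therefore
$$
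|a_i|\le s\delta\lesssim s^{1+(m-1)/\ell}=\varepsilon^{1/p(m,\ell)}.
$$

*Case $m=\ell$.* Under (I), $\delta\lesssim s$. Under (II), choose $i$ with $\delta_i=\delta$. Every other $\gamma_g$ is at distance at least $c\delta$ from $\gamma_i$. Taking $R=(z-\gamma_i)\prod_{g\ne i}(z-\gamma_g)^2$ in (9) gives $s\delta^{2m-1}\lesssim\varepsilon=s^{2m}$. Again $\delta\lesssim s$, so all slope errors in the cell are $O(s^2)=O(\varepsilon^{1/m})$.

The coordinate axis was arbitrary, so the theorem follows. ∎

### B.3 Proof of Theorem 2

By Proposition 2 and compactness, all routed cells have size $\ell$ when $\varepsilon$ is small. Moreover, $\vartheta=\max_i(\|\Delta\beta_{1i}\|+|\Delta\beta_{0i}|)$ tends to zero with $\varepsilon$.

For $i\in\mathcal V_j$, write $\Delta_i=z_i-z_j^*$ and $\sigma_j=\sigma(z_j^*)$. In $C^r(\mathcal B)$,
$$
\sigma(z_i)/\sigma_j=1+A_j\Delta_i+\tilde A_j\Delta_i^2+O(\vartheta^3),\tag{13}
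$$
where $A_j=1-\sigma_j$ and $\tilde A_j=\frac12(1-\sigma_j)(1-2\sigma_j)$.

**Stage 1: Gating parameters.** By (A.4), each $j\in J_2$ has a *partner* $j'$ such that $\beta_{1j}^*$ and $\beta_{1j'}^*$ are linearly independent over $\mathbb Q$. Distinct monomials in $e^{-z_j^*}$ and $e^{-z_{j'}^*}$ then have distinct frequencies. Hence $\sigma_j$ and $\sigma_{j'}$ are algebraically independent over the rational functions in $x$. In particular, $1,A_j,\tilde A_j,A_{j'},\tilde A_{j'}$ are linearly independent over the polynomials.

Insert (13) into $\|N_{j0}-N_{j'0}\|_U\lesssim\varepsilon$. By equivalence of norms in finite dimensions, the polynomials $\sum_{i\in\mathcal V_j}\Delta_i$ and $\sum_{i\in\mathcal V_j}\Delta_i^2$ have coefficients $O(\varepsilon+\vartheta^3)$. The second is a sum of squares, so $\vartheta^2\lesssim\varepsilon+\vartheta^3$. We conclude that
$$
\vartheta^2\lesssim\varepsilon,\qquad\sum_{i\in\mathcal V_j}\Delta_i=O(\varepsilon).\tag{14}
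$$
For $\ell=1$, the second bound gives $\vartheta\lesssim\varepsilon$.

**Stage 2: Expert slopes.** By (13) and (14), each $g\in\mathcal N$ lies within $O(\varepsilon)$, in $C^r(\mathcal B)$, of a fixed finite-dimensional space of analytic functions. Equivalence of norms on that space proves (6). In particular,
$$
N_{j2}=\sum_{i\in\mathcal V_j}H_2(a_i^\top x+b_i,v_i)+A_j\sum_{i\in\mathcal V_j}\Delta_iH_2(a_i^\top x+b_i,v_i)+O(\varepsilon).
$$
Since $1$ and $A_j$ are independent over the polynomials, the first sum has coefficients $O(\varepsilon)$. Its quadratic part gives $\sum_i\|a_i\|^2\lesssim\varepsilon$. ∎

### B.4 Proof of Theorem 3

Replace each true expert $j'$ by $m_{j'}$ identical copies with weights $W_{j'}^*/m_{j'}$. For shared and softmax-routed experts, this means dividing $\omega_{j'}^*$ or $e^{\beta_{0j'}^*}$ by $m_{j'}$. For the sigmoid, the scores stay unchanged. The density is still $f_{G^*}$. Write $m=m_j$ and $s=t^{1/(2m)}$, and let $e_1$ be the first coordinate vector.

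**Intercepts and variances.** By Lemma 2, choose $(b^\circ,v^\circ)$ with $\Psi_{(1,\dots,1)}(b^\circ,v^\circ)=(0,\dots,0,-1)$. If $v^\circ=0$, the second equation forces $b^\circ=0$. If $b^\circ=0$, the fourth gives $3\sum_i(v_i^\circ)^2\le0$. Since $(b^\circ,v^\circ)\neq0$, both vectors are nonzero.

Set $(b_i,v_i)=(sb_i^\circ,s^2v_i^\circ)$ in cell $j$. Then $M_{jq}=O(t)$ for all $q\le Q$, and
$$
M_{j,2m}=-tW_j^*/m.\tag{15}
$$
By (2), $\varepsilon(G_t)\lesssim t$.

**Slopes with exponent two.** Perturb the expert slopes, or the gating slopes, of two copies by $\pm\sqrt t\,e_1$. The first-order terms cancel, so $\varepsilon(G_t)\lesssim t$. For expert slopes,
$$
M_{j2}=2t\,x_1^2\,W_j^*/m.\tag{16}
$$

**Softmax-routed slopes with $\ell\ge2$.** The $k$-point Gauss–Hermite rule has nodes $g_i$ and positive weights $w_i$ satisfying $\sum_iw_ie^{g_iz}=e^{z^2/2}+O(|z|^{2k})$ near zero.

Put $\delta=t^{1/(2\ell)}\le s$. In every routed cell, use the rule of that cell's size to set $\Delta\beta_{0i}=\log w_i$ and $\Delta\beta_{1i}=\delta g_ie_1$. In cell $j$, also set
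$$
a_i=-\delta s\,e_1,\qquad b_i=sg_i,\qquad v_i=-s^2.
$$
Uniformly for $x\in\mathcal B$ and complex $|\tau|\le1$,
$$
\sum_{q\ge0}N_{jq}(x)\frac{\tau^q}{q!}=e^{-\delta sx_1\tau-s^2\tau^2/2}\sum_iw_ie^{g_i(\delta x_1+s\tau)}=e^{\delta^2x_1^2/2}+O(t).
$$
Every other routed cell has $N_{j'0}=e^{\delta^2x_1^2/2}+O(t)$ and $N_{j'q}=0$ for $q\ge1$. By Cauchy's estimates, all members of $\mathcal N$ are $O(t)$. Equations (5) and (2) give $\varepsilon(G_t)\lesssim t$, while $\|a_i\|=t^{1/(2m)+1/(2\ell)}$. This covers both $m=\ell$ and $m>\ell$.

**Testing.** By (7), the $\chi^2$-divergence of one observation under $G_t$ from one under $G^*$ is at most $Ct^2$. For $n$ observations,
$$
1+\chi^2\le e^{Cnt^2}.\tag{17}
$$
If $t=c/\sqrt n$ with $c$ small, the total variation distance between the two samples is therefore at most $1/2$. ∎

### B.5 Proof of Theorem 4

**Stage 1: Change of measure.** Choose cell sizes with $m_j=m:=\bar m_j$. Let $G^\circ=G_t$ be the alternative satisfying (15) or (16), with $t=K/\sqrt n$ and $K\ge1$. In this stage $C$ does not depend on $K$, and $n$ is large in terms of $K$.

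By (17) and the Cauchy–Schwarz inequality, $P_{G^\circ}(E)^2\le e^{CK^2}P_{G^*}(E)$ for every event $E$. Hence $\varepsilon(\widehat G_n)\to0$ in probability under $G^\circ$ as well.

Let $D=\mathbb E_XV(f_{\widehat G_n},f_{G^\circ})$, so that $\varepsilon(\widehat G_n)\le D+Ct$. By (19) in Appendix C.1, $D^2\le C(D+t)/\sqrt n$ with $P_{G^\circ}$-probability at least $1/2$. Consequently, the event
$$
E_n=\{D\le Ct/\sqrt K\}
$$
has $P_{G^*}$-probability at least $e^{-CK^2}/4$.

On $E_n$ we have $\varepsilon(\widehat G_n)\lesssim t$, so the remainders in (2) for $\widehat G_n$ and $G^\circ$ are $o(t)$. Subtract the two expansions and argue as for (3). This gives
$$
\|\widehat M_{jq}-M_{jq}^\circ\|_U\le Ct/\sqrt K.\tag{18}
$$
Now fix $K$ large. It suffices to show that the errors cannot be of smaller order than claimed along any subsequence of outcomes in $E_n$.

**Stage 2: Intercepts and variances.** Use (15). By (18), $\int_U\widehat M_{j,2m}\,dP_X\le-ct$. Put $s=t^{1/(2m)}$. The fitted cell has at most $m$ members, so Theorems 1 and 2 give $b_i=O(s)$, $v_i=O(s^2)$ and $a_i=O(s^2)$.

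If all $v_i=o(s^2)$, then $\|\widehat M_{j2}\|_U=O(t)=o(s^2)$ forces all $b_i=o(s)$. Conversely, if all $b_i=o(s)$, then
$$
\int_U\widehat M_{j4}\,dP_X=3\sum_iv_i^2\int_UW_i\,dP_X+o(s^4).
$$
The left side is negative when $m=2$, and is $O(t)=o(s^4)$ when $m\ge3$. Hence all $v_i=o(s^2)$.

Either hypothesis thus implies both. Together they give $\widehat M_{j,2m}=o(t)$, a contradiction.

**Stage 3: Slopes.** Use (16). In each case covered by the theorem, the fitted weights have the form
$$
W_i=W_j^*\big[c_i+A\Lambda_i+O(t)\big],
$$
where $c_i$ is a bounded constant and $\Lambda_i$ is an affine function of size $O(\sqrt t)$. For shared experts, take $A=0$. For softmax, take $A=1$: here $\ell=1$, so $\Delta\beta_{1i}=O(\sqrt t)$ and $u=1+O(t)$. For the sigmoid, take $A=A_j$ and use (13) and (14), which give $u=\ell+O(t)$.

Suppose all $a_i=o(\sqrt t)$. Since $b_i,v_i\to0$, the function $\widehat M_{j2}/W_j^*$ is then within $o(t)$ of the finite-dimensional space $\{\Lambda+A\Lambda':\Lambda,\Lambda'\text{ affine}\}$. This space does not contain $x_1^2$. For large $K$, this contradicts (16) and (18). ∎

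## Appendix C. Proof of Auxiliary Results

### C.1 Proof of Proposition 1

We allow the data to come from any $G^\circ\in\mathcal G$, as Appendix B.5 requires. Let $P$ be the law of one observation and $P_n$ the empirical law. Put
$$
g_G=\log\frac{f_G+f_{G^\circ}}{2f_{G^\circ}},\qquad D=\mathbb E_XV(f_{\widehat G_n},f_{G^\circ}).
$$
Concavity of the logarithm and the definition of the MLE give $P_ng_{\widehat G_n}\ge0$. Pinsker's inequality gives $Pg_{\widehat G_n}\le-D^2/2$. Therefore
$$
D^2/2\le(P_n-P)g_{\widehat G_n}.
$$
The family $(g_G)$ is continuous in a compact parameter and has envelope $C(1+y^2)$. For $G^\circ=G^*$, the uniform law of large numbers thus gives $\varepsilon(\widehat G_n)\to0$ in probability.

Now suppose $\bar\varepsilon=\varepsilon(G)+\varepsilon(G^\circ)$ is small. Then $f_{G^*}\lesssim e^{\lambda y^2}f_{G^\circ}$, and $|\partial^\alpha f_{G^\circ}|\lesssim(1+|y|)^{|\alpha|}f_{G^\circ}$. By (7), the derivatives of $h=f_G/f_{G^\circ}-1$ of orders $0$ to $d+1$ are $O(\bar\varepsilon e^{3\lambda y^2})$. The function $\log(1+h/2)$ vanishes at $h=0$ and has bounded derivatives on $h\ge-1$. Hence
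$$
|\partial^\alpha g_G|\lesssim\bar\varepsilon\,e^{3(d+1)\lambda y^2}\qquad(|\alpha|\le d+1).
$$
Set $\mu=4(d+1)\lambda=1/(8L)$. Then $e^{-\mu y^2}g_G$ has norm $O(\bar\varepsilon)$ in the Sobolev space $\mathcal H=W^{d+1,2}(\mathcal B\times\mathbb R)$.

By Sobolev embedding, evaluation at $(x,y)$ is represented by a vector $\kappa_{x,y}\in\mathcal H$ of uniformly bounded norm. Let
$$
\xi_n=\big\|(P_n-P)\,e^{\mu y^2}\kappa_{x,y}\big\|_{\mathcal H}.
$$
All variances are at most $L$, so $Pe^{2\mu y^2}$ is uniformly bounded. Independence gives $\mathbb E\xi_n^2\le C/n$. The Cauchy–Schwarz inequality in $\mathcal H$ now yields
$$
D^2\le C\big(\varepsilon(\widehat G_n)+\varepsilon(G^\circ)\big)\,\xi_n\tag{19}
$$
whenever both $\varepsilon$'s are small. For $G^\circ=G^*$, this reads $\varepsilon(\widehat G_n)\le C\xi_n=O_P(n^{-1/2})$. ∎

### C.2 Identifiability

**Proposition 2.** *If $\varepsilon(G)=0$, then every cell is nonempty and $\theta_i=\theta_j^*$ for $i\in\mathcal V_j$. For the sigmoid under (A.4), moreover, all routed cells have the same size and $z_i=z_j^*$ for $i\in\mathcal V_j$, $j\in J_2$.*

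*Proof.* **Stage 1: Matching the experts.** By analyticity, $f_G=f_{G^*}$ on $\mathbb R^d\times\mathbb R$. Outside finitely many hyperplanes in $x$, distinct triples give distinct, hence linearly independent, Gaussians. Thus every fitted triple is a true one, and by continuity
$$
\sum_{i:\theta_i=\theta_j^*}W_i=W_j^*\qquad\text{on }\mathbb R^d.\tag{20}
$$

For the sigmoid, we first make a reduction. After denominators are cleared, (20) is a linear relation among exponentials. It holds exactly when the coefficients of each frequency cancel. It therefore survives if all true and fitted gating slopes are replaced by their coordinates in a basis of their $\mathbb Q$-span, with $x$ ranging over the space of that dimension. This replacement is injective. We may thus assume that each true gating slope has a partner that is linearly independent of it over $\mathbb R$.

For either gate, we now have $\inf_xW_j^*(x)=0$ for every $j\in J_2$. For softmax this follows from (A.2). For the sigmoid, send $z_j^*$ to $-\infty$ while holding its partner's score fixed.

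By (20), no fitted shared expert can then sit at a true routed triple. The fitted shared experts therefore supply the entire mass $1/2$ of the true shared triples, so no fitted routed expert sits at one of those. This proves the first assertion.

**Stage 2: The common factor is constant.** For the sigmoid, (20) becomes
$$
S_j:=\sum_{i\in\mathcal V_j}\sigma(z_i)=u\,\sigma(z_j^*),\qquad u=Z/Z^*.
$$
Label two partners $1$ and $2$. Group the nonconstant terms of $S_1$ and $S_2$ by the line spanned by their slopes. Fix one such line $\Gamma$, and let $T_k$ be the sum of the terms of $S_k$ belonging to it.

Choose $\xi\perp\Gamma$ that is not orthogonal to any of the following vectors, except those lying in $\Gamma$: the fitted slopes, $\beta_{11}^*$, $\beta_{12}^*$ and $\beta_{11}^*-\beta_{12}^*$. Then, for some constants $c_k^\pm$,
$$
S_k(x\pm t\xi)\to T_k(x)+c_k^\pm\qquad(t\to\infty).
$$
Both $S_k$ are bounded. So if the ratio $S_1/S_2=\sigma(z_1^*)/\sigma(z_2^*)$ tends to $0$ in one of these two directions, $T_1$ is constant. If it tends to $\infty$, $T_2$ is constant.

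The numbers $p_k=\xi^\top\beta_{1k}^*$ are not both zero. There are four cases.

- If $p_1p_2<0$, the two limits of the ratio are $0$ and $\infty$. Both $T_k$ are constant.
- If $p_1p_2>0$ and $p_1\ne p_2$, one limit is $1$, so $T_1-T_2$ is constant. The other limit is $0$ or $\infty$, so both $T_k$ are constant.
- If $p_1=p_2$, the limits are $1$ and $e^{z_1^*-z_2^*}$. Thus $T_1-T_2$ is constant, and so is $(e^{z_1^*-z_2^*}-1)(T_2+c)$ for some $c$. The latter vanishes on the hyperplane $z_1^*=z_2^*$, so both $T_k$ are constant.
- If $p_1=0$, then $\Gamma$ is spanned by $\beta_{11}^*$, and one limit is $\infty$. Hence $T_2$ is constant. The case $p_2=0$ is symmetric.

It follows that $S_k$ is a function of $z_k^*$ alone. Therefore $u$ is both a function of $z_1^*$ and a function of $z_2^*$, and so it is constant.

**Stage 3: Exact replication.** Sussmann [15] proved that $1$ and the functions $\tanh z$ are linearly independent when the $z$'s are nonconstant affine functions, distinct up to sign. The same holds for $\sigma(z)=\frac12+\frac12\tanh(z/2)$.

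Choose one representative $z$ from each pair $\{z,-z\}$, with $z_j^*$ representing its own pair. If $z$ and $-z$ occur $n_+$ and $n_-$ times in $S_j$, they contribute $(n_+-n_-)\sigma(z)+n_-$.

Compare constant terms in $S_j=u\sigma(z_j^*)$. All constant contributions are nonnegative, so every $n_-$ is zero and no fitted score is constant. Comparing the remaining coefficients shows that $S_j$ consists of exactly $u$ copies of $\sigma(z_j^*)$. Thus $m_j=u$ for every $j\in J_2$. ∎

### C.3 Exponential polynomials

**Lemma 3.** *Let $g(x)=\sum_{i\le k}p_i(x)e^{\gamma_i^\top x}$, where $k$, the degrees of the polynomials $p_i$, and the norms $\|\gamma_i\|$ are bounded by fixed constants. For each $r$, $\|g\|_{C^r(\mathcal B)}\lesssim\|g\|_U$. No separation of the $\gamma_i$ is required.*

*Proof.* In each coordinate, $g$ solves a monic constant-coefficient differential equation of a fixed order $N$, whose coefficients lie in a fixed compact set. A joint solution of these $d$ equations is a linear combination of products of their fundamental solutions. The coefficients of this combination are the initial data $\partial^\alpha g(0)$, $\alpha\in\{0,\dots,N-1\}^d$.

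The solution is analytic. It depends continuously, in $C^r(\mathcal B)$, on the equations and the initial data. Normalize the initial data to have norm one. On the resulting compact set, $\|g\|_{C^r(\mathcal B)}$ is bounded, and $\|g\|_U$ is continuous and positive. ∎
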